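\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}

\title{An Exchange Argument for the Facets of\\ Symmetric Multilinear Polynomials over a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Adams and Gupte listed the facets of the convex hull of the graph of a symmetric multilinear polynomial in two cases: supermodular polynomials, and the monomial over a box centred at the origin. Existing proofs either develop a theory of facet coefficients or use a separate geometric argument for each family of facets. We derive both lists from one observation: when two vertices of the box trade an entry, their sum does not change. A single trade identifies an unknown facet, and none of its coefficients has to be computed. We also give a short proof of the characterization of the points of the graph that lie on each facet. Only elementary affine geometry is used.

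\medskip
\noindent\textbf{Keywords.} Convex Hull, Permutation Invariance, Exchange Argument, Supermodularity, Parity Polytope

\noindent\textbf{AMS 2020 subject classification.} 90C23, 90C57, 52B15
\end{abstract}

\section{Introduction}

A function is multilinear if it is affine in each variable separately. Let $n\ge2$ and $N=\{1,\dots,n\}$. By a symmetric multilinear polynomial (SMP) we mean
\[
m(x)=\sum_{i=2}^n c_i\sum_{J\subseteq N,\ |J|=i}\ \prod_{j\in J}x_j ,
\]
with the $c_i$ not all zero. Given reals $\ell<u$, we study the convex hull of the graph
\[
G=\{(x,y)\in X\times\R : y=m(x)\},\qquad X=[\ell,u]^n .
\]
This hull is the tightest convex relaxation of the constraint $y=m(x)$ over $X$. Its facets are closed under permutations of the variables, so it is enough to find those whose coefficients are sorted. Xu, Adams and Gupte \cite{XAG} call these \emph{core facets}. Their main results list the core facets when $m$ is supermodular and when $m$ is a monomial with $-\ell=u$.

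\subsection{Our Contributions}

We prove both results in full, as Theorems~\ref{thm:super} and~\ref{thm:mono}. That is, each listed inequality is a core facet, and there are no others. We also prove the general exactness theorem of \cite[\S4.3]{XAG}, as Theorem~\ref{thm:exact}. No result from the literature is assumed.

Take two vertices of $X$ at which a valid inequality is tight, and let them trade one entry. The linear part of the inequality contributes the same total before and after the trade. The two new slacks therefore add up to a number that depends only on $m$ and on the sign of the coefficient of $y$. This is Lemma~\ref{lem:exchange}. We apply it three times: once for each envelope of a supermodular SMP, and once for the monomial. Each application takes one paragraph.

\subsubsection{Related Results in Literature}

The proofs in \cite{XAG} rest on a series of necessary conditions for core facets, obtained by dominance and perturbation arguments. For the monomial, these are followed by three lemmas that treat the possible gaps between tight vertices case by case. None of this is needed below.

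The hulls themselves were known earlier, by different methods. The concave envelope of a supermodular function comes from the work of Edmonds \cite{Edm} and Lov\'asz \cite{Lov83}, through the greedy algorithm or the triangulation of the box by orderings of the coordinates. The convex envelope in the symmetric case is due to Tawarmalani, Richard and Xiong \cite[Theorem 4.6]{TRX}, who subdivide the box and use the vertices of the pieces. The hull of the monomial was derived in \cite[Theorem 4.1]{AGX}. It is an affine image of the parity polytope described by Jeroslow \cite{Jer}. It also follows from results on deleting pairwise nonadjacent vertices of a polytope; see Lee \cite{Lee} and Angulo, Ahmed, Dey and Kaibel \cite[Proposition 7 and Corollary 8]{AADK}, whose proof uses the connectivity provided by the simplex method. Kim, Tawarmalani and Richard \cite{KTR} treat general permutation-invariant sets by majorization in an extended space.

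For the concave envelope alone, the classical sorting argument is about as short as ours. The simplification here is that one identity replaces all of these methods. We need no subdivision, no integrality property, no duality and no information about the edges of a polytope. Since we work directly with facets, the descriptions obtained are irredundant.

Several ingredients are borrowed. Identifying a facet by showing that its tight points satisfy a known equation is the method of Lov\'asz's proof of the matching polytope theorem \cite{Lov79}. Trading an element between two sets is a standard device, familiar from matroids and from discrete convex analysis \cite{Mur}. The interpolation formula \eqref{eq:interp} underlies the results of Rikun \cite{Rik} and Sherali \cite{She}, and the sorting observation \eqref{eq:sort} appears in \cite{XAG}. Our proof of Theorem~\ref{thm:exact} is a condensed form of the one in \cite{XAG}, with \eqref{eq:interp} in place of the Reformulation-Linearization Technique.

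\subsection{Organisation of the Paper}

Section~2 fixes notation and reduces the problem to the vertices of the box. Section~3 contains the exchange lemma, and Section~4 the exactness theorem. The two hulls are derived in Sections~5 and~6, which do not use Section~4 for that purpose. Section~7 concludes.

\section{Preliminaries}

A \emph{vertex} always means a point of $V=\{\ell,u\}^n$. The \emph{level} $|v|$ of a vertex $v$ is the number of its entries equal to $u$. For $k=0,\dots,n$, let $x^k$ be the vertex of level $k$ whose first $k$ entries are $u$. These $n+1$ vertices are affinely independent. By symmetry, $m$ is constant on each level, and we write
\[
m_k=m(x^k)\quad(0\le k\le n),\qquad d_k=\frac{m_k-m_{k-1}}{u-\ell}\quad(k\in N).
\]
An inequality that does not involve $y$ and is valid for $G$ follows from the bounds defining $X$. We therefore consider only inequalities
\begin{equation}\label{eq:ineq}
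\beta_0+\beta^{\top}x+\beta'y\ge0,\qquad \beta'=\pm1 ,
\end{equation}
and the word \emph{facet} refers to a facet-defining inequality of this form. The \emph{slack} of \eqref{eq:ineq} is the function $\sigma(x)=\beta_0+\beta^{\top}x+\beta'm(x)$. A point $x\in X$ is \emph{tight} if $\sigma(x)=0$.

\subsection{Reduction to the Vertices}

Interpolating a multilinear function $f$ in one variable at a time gives, for $x\in X$,
\begin{equation}\label{eq:interp}
f(x)=\sum_{v\in V}\lambda_v(x)f(v),\qquad
\lambda_v(x)=\prod_{j\in N}\Bigl(1-\frac{|x_j-v_j|}{u-\ell}\Bigr).
\end{equation}
The weights are nonnegative and sum to one. They are positive precisely on the set $V(x)$ of vertices that agree with $x$ wherever $x_j\in\{\ell,u\}$. Taking $f=x_1,\dots,x_n,m$ shows that $\conv G$ is the convex hull of the points $(v,m(v))$, $v\in V$. It has dimension $n+1$ because $m$ is not affine. The following facts will be used throughout.
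\begin{itemize}
\item[(F1)] \emph{A valid inequality is a facet if and only if its tight vertices affinely span $\R^n$.} Indeed, its face is the hull of the points $(v,m(v))$ with $v$ tight, and the projection $(x,y)\mapsto x$ is injective on its hyperplane.
\item[(F2)] \emph{If every tight vertex of a facet is tight for a second inequality with the same $\beta'$, then the two coincide.} Indeed, the difference of the slacks is affine and vanishes on a set that affinely spans $\R^n$.
\end{itemize}

\subsection{Core Inequalities}

We call \eqref{eq:ineq} a \emph{core inequality} if $\beta_1\le\dots\le\beta_n$, and a \emph{core facet} if it is also a facet. Among the vertices of level $k$, the vertex $x^k$ places the value $u$ on the smallest coefficients. So for a core inequality and any $v\in V$,
\begin{equation}\label{eq:sort}
\sigma(v)-\sigma(x^{|v|})=\beta^{\top}(v-x^{|v|})\ge0 .
\end{equation}
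Hence a core inequality is valid as soon as it holds at $x^0,\dots,x^n$. If it is valid and $v$ is tight, then $x^{|v|}$ is tight.

\section{A Condition for Tight Vertices}

\begin{lemma}[Exchange]\label{lem:exchange}
Let $v$ and $w$ be tight vertices of a valid inequality \eqref{eq:ineq}, and let $v'$ and $w'$ be obtained from them by trading their $j$th entries. Then
\[
\Delta:=\beta'\bigl(m(v')+m(w')-m(v)-m(w)\bigr)\ge0 ,
\]
and if $\Delta=0$, then $v'$ and $w'$ are tight.
\end{lemma}

\begin{proof}
Since $v'+w'=v+w$ and $\sigma(v)=\sigma(w)=0$, we have $\Delta=\sigma(v')+\sigma(w')$. Both terms are nonnegative.
\end{proof}

If $v_j=\ell$ and $w_j=u$, then $v$ moves up one level and $w$ moves down one, so that
\begin{equation}\label{eq:delta}
\Delta=\beta'(u-\ell)\bigl(d_{|v|+1}-d_{|w|}\bigr).
\end{equation}

\section{Exactness of Core Inequalities}

Applying \eqref{eq:interp} to the slack of a valid inequality shows that
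\begin{equation}\label{eq:face}
x\in X\text{ is tight}\iff\text{every vertex in }V(x)\text{ is tight.}
\end{equation}
For core inequalities this takes the following explicit form.

\begin{theorem}\label{thm:exact}
Let $x\in X\setminus\{x^0,\dots,x^n\}$ have $p$ entries equal to $u$ and $b$ entries equal to $\ell$. Put $r=\min\{j:x_j<u\}$ and $s=\max\{j:x_j>\ell\}$. Then $x$ is tight for a valid core inequality if and only if $x^p,\dots,x^{n-b}$ are tight and $\beta_r=\dots=\beta_s$.
\end{theorem}

\begin{proof}
We have $r\le s$, since otherwise $x=x^s$. The levels occurring in $V(x)$ are $p,\dots,n-b$.

Suppose that the two conditions hold, and let $v\in V(x)$. Both $v$ and $x^{|v|}$ equal $u$ before position $r$ and $\ell$ after position $s$. Thus $v-x^{|v|}$ is supported on $\{r,\dots,s\}$, and its entries sum to zero. By \eqref{eq:sort}, $\sigma(v)=\sigma(x^{|v|})=0$. So $x$ is tight by \eqref{eq:face}.

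Conversely, let $x$ be tight. Then $x^p,\dots,x^{n-b}$ are tight by \eqref{eq:face} and \eqref{eq:sort}. If $r<s$, choose $v\in V(x)$ with $v_r=\ell$ and $v_s=u$. Interchanging these two entries gives a vertex with slack $(u-\ell)(\beta_r-\beta_s)$. This is nonnegative, which forces $\beta_r=\dots=\beta_s$.
\end{proof}

\section{Supermodular Functions}

An SMP is \emph{supermodular} over $V$ if the gain from raising an entry from $\ell$ to $u$ does not decrease when other entries are raised. In our notation this means
\[
d_1\le d_2\le\dots\le d_n .
\]

\begin{theorem}\label{thm:super}
If $m$ is supermodular, then $\conv G$ has at most $n+1$ core facets. Up to repetition, they are
\begin{align}
\frac{um_0-\ell m_n}{u-\ell}+\sum_{j=1}^n d_jx_j-y&\ge0, \label{eq:upper}\\
-m_k-d_k\Bigl(\sum_{j=1}^n x_j-ku-(n-k)\ell\Bigr)+y&\ge0,\qquad k\in N. \label{eq:lower}
\end{align}
\end{theorem}

\begin{proof}
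\emph{These are core facets.} Inequality \eqref{eq:upper} is a core inequality that reads $y\le m_0+\sum_j d_j(x_j-\ell)$. It is tight at $x^0,\dots,x^n$, so it is valid by \eqref{eq:sort} and a facet by (F1). The slack of \eqref{eq:lower} has a common value $h_t$ on level $t$, where
\begin{equation}\label{eq:h}
h_k=0,\qquad h_t-h_{t-1}=(u-\ell)(d_t-d_k).
\end{equation}
Hence $h_t\ge0$ for all $t$, and levels $k-1$ and $k$ are tight. For each $j$, these levels contain two vertices that differ only in entry $j$, so (F1) applies.

\emph{Core facets with $\beta'=1$.} Let $v$ be a tight vertex of lowest level $p$, and $w$ one of highest level $q$. A single level lies in a hyperplane, so $p<q$ by (F1). Trade an entry with $v_j=\ell$ and $w_j=u$. Lemma~\ref{lem:exchange} and \eqref{eq:delta} give $d_{p+1}\ge d_q$, and so $d_{p+1}=\dots=d_q$. By \eqref{eq:h}, inequality \eqref{eq:lower} with $k=q$ is tight on all of the levels $p,\dots,q$. By (F2), it is the given facet.

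\emph{Core facets with $\beta'=-1$.} Fix $k\in\{0,\dots,n\}$, and give every vertex the dummy entries $u$ in position $0$ and $\ell$ in position $n+1$. By (F1), some tight vertex $v$ has $v_k\ne v_{k+1}$. Choose one whose level $q$ is nearest to $k$, and suppose that $q\ne k$. The vertex $w=x^q$ is tight by \eqref{eq:sort}. It has $w_k=w_{k+1}$, with common value $u$ if $q>k$ and $\ell$ if $q<k$. So $v$ and $w$ differ in exactly one position $j\in\{k,k+1\}$, which is not a dummy position. Trade that entry. Both vertices have level $q$, so $\Delta=-(u-\ell)(d_{q+1}-d_q)\le0$, and $w'$ is tight by Lemma~\ref{lem:exchange}. But $w'_k\ne w'_{k+1}$, and the level of $w'$ is nearer to $k$, a contradiction. Hence $q=k$, and $x^k$ is tight. As this holds for every $k$, the facet is \eqref{eq:upper} by the argument of (F2).
\end{proof}

The points of $G$ on these facets can now be read off.

\begin{corollary}
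Let $m$ be supermodular and $x\in X$.
\begin{enumerate}
\item The point $x$ is tight for \eqref{eq:upper} if and only if it is one of $x^0,\dots,x^n$, or $d_r=\dots=d_s$ with $r,s$ as in Theorem~\ref{thm:exact}.
\item Let $a$ and $c$ be the least and greatest indices $t$ with $d_t=d_k$. The point $x$ is tight for \eqref{eq:lower} if and only if at least $a-1$ of its entries equal $u$ and at least $n-c$ equal $\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
The first claim is a case of Theorem~\ref{thm:exact}. By \eqref{eq:h}, the tight vertices of \eqref{eq:lower} are those of levels $a-1,\dots,c$, so the second claim follows from \eqref{eq:face}.
\end{proof}

\section{Monomials with Reflection Symmetry}

Now let $m$ be a multiple of $x_1\cdots x_n$ and let $-\ell=u$. After scaling the variables, we may take $m(x)=x_1\cdots x_n$ and $X=[-1,1]^n$.

\begin{theorem}\label{thm:mono}
Let $m(x)=x_1\cdots x_n$ and $-\ell=u=1$. For $n\ge3$, the polytope $\conv G$ has exactly $n+3$ core facets, namely
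\begin{gather}
1-y\ge0,\qquad 1+y\ge0, \label{eq:bounds}\\
(n-1)-\sum_{j\le k}x_j+\sum_{j>k}x_j+(-1)^{n-k}y\ge0,\qquad k=0,\dots,n. \label{eq:corecuts}
\end{gather}
For $n=2$, the core facets are the three inequalities \eqref{eq:corecuts}.
\end{theorem}

In \cite{XAG}, the cases $k=0$ and $k=n$ are displayed separately, and the count $n+3$ is stated without restriction on $n$. The exception for $n=2$ is necessary, since $\conv G$ is then a tetrahedron and \eqref{eq:bounds} defines two of its edges.

\subsection{Structure of the Inequalities}

Associate with each vertex $v$ the inequality
\begin{equation}\label{eq:cut}
(n-1)-v^{\top}x+m(v)\,y\ge0 .
\end{equation}
It is a core inequality exactly when $v=x^k$ for some $k$, and it is then \eqref{eq:corecuts}. At a vertex that differs from $v$ in $t$ entries, its slack is $2t-1+(-1)^t$. This is zero for $t\le1$ and positive for $t\ge2$. Thus \eqref{eq:cut} is valid, and its tight vertices are $v$ and the $n$ neighbours of $v$. The inequality $1+\beta'y\ge0$ is also valid, and its tight vertices are those with product $-\beta'$. Neighbouring vertices have opposite products, so \eqref{eq:face} gives the following.

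\begin{corollary}
A point $x\in X$ is tight for \eqref{eq:cut} if and only if it differs from $v$ in at most one entry. It is tight for $1+\beta'y\ge0$ if and only if it is a vertex with product $-\beta'$.
\end{corollary}

\subsection{Proof of the Convex Hull}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
\emph{These are facets.} A vertex and its neighbours affinely span $\R^n$, so \eqref{eq:cut} is a facet. Consider \eqref{eq:bounds} with $n\ge3$. Any two entries $i\ne j$ of a tight vertex can be prescribed, because a third entry can correct the product. Negating entries $i$ and $j$ preserves tightness. So the differences of tight vertices include $2(e_i\pm e_j)$, where $e_i$ is the $i$th unit vector, and these span $\R^n$. For $n=2$, each inequality in \eqref{eq:bounds} has only two tight vertices and is not a facet.

\emph{There are no others.} Take any facet. If $\beta'm=-1$ at all of its tight vertices, then it is $1+\beta'y\ge0$ by (F2). Otherwise, fix a tight vertex $v$ with $\beta'm(v)=1$, and let $w$ be any other tight vertex. Trade an entry in which $v$ and $w$ differ. Both products change sign, so
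\[
\Delta=-2-2\beta'm(w).
\]
Lemma~\ref{lem:exchange} forces $\beta'm(w)=-1$. In particular, $v$ is the only tight vertex with $\beta'm=1$. Moreover $\Delta=0$, so $w'$ is tight, and $\beta'm(w')=1$. Therefore $w'=v$, which makes $w$ a neighbour of $v$. Every tight vertex is thus tight for \eqref{eq:cut}. Since $m(v)=\beta'$, the facet is \eqref{eq:cut} by (F2).
\end{proof}

\section{Summary and Open Questions}

Both hulls follow from one identity for the slacks of two vertices that trade an entry. For a supermodular SMP, the trade confines a facet of the convex envelope to levels on which $m_k$ is affine in $k$, and it makes a core facet of the concave envelope tight at every $x^k$. For the monomial, it shows that a facet is either a bound on $y$ or is supported on one vertex and its neighbours.

Lemma~\ref{lem:exchange} holds for every SMP, but each of our applications needs a trade with $\Delta\le0$. For the monomial over $[-1,r]^n$ with $r>0$ and $r\ne1$, a case raised in \cite{XAG}, the cancellation used in Section~6 is no longer available for every pair of vertices with products of opposite sign. We do not treat that case, nor the question in \cite{XAG} of how many core facets a general SMP can have.

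\end{document}
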